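# Deriving Evidence-dependent Sensitivity Bounds by Linear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a single parameter on an output probability of a probabilistic network is constrained by the effect of that parameter on the probability of the evidence. Renooij and Van der Gaag made this precise by characterising all hyperbolic sensitivity functions that pass through a given point and have a given vertical asymptote. Their derivation intersects a surface with a region of three-dimensional space delimited by four other surfaces. This paper obtains the full characterisation by evaluating one two-sided linear inequality at 0 and at 1, with no case distinction on the position of the asymptotes. The bounds on sensitivity values and on the location of the vertex follow from the same formula. In addition, a network with three binary variables is shown to attain every function that the bounds allow.

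## 1 INTRODUCTION

The numbers in a probabilistic network are rarely known exactly, and a *sensitivity analysis* asks how much this matters. Its basic object is the *sensitivity function*, which gives an output probability as a function of one parameter. There is one such function for each parameter, output and body of evidence, so it is useful to have bounds that dismiss many of them at once.

Several such bounds are available. Chan and Darwiche [3] bounded the effect of a parameter using only its original value $x_0$ and the original value $p_0$ of the output. Renooij and Van der Gaag [7] recast these bounds as bounding hyperbolas and sharpened them for linear functions. In [8], they also took into account the vertical asymptote $x=s$ of the function, which is determined by the probability of the evidence. Their main result (Table 1 of [8]) gives the exact range of the other two constants of the function, given $x_0$, $p_0$ and $s$. From it they derived bounds on the slope and on the vertex (Tables 2 and 3 of [8]). Later work, such as [1], computes these quantities exactly for a given output. I know of no other derivation of the bounds than the original one.

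This paper gives a shorter proof of the main result and of both consequences. The idea is to divide the probability of the evidence by its original value, and to use the slope at $x_0$ as the only unknown. The hyperbolic case then becomes as easy as the linear case of [7, Proposition 3.2], which is the closest earlier argument. The bounds themselves are due to [8], as is the use of the function values at 0 and 1. What is removed is the geometry and the case analysis that lead from these values to the bounds.

Section 2 fixes notation. Section 3 proves the characterisation and shows that networks attain it. Section 4 treats sensitivity values and vertices, and Section 5 concludes.

## 2 SENSITIVITY FUNCTIONS

Let $\Pr(y\mid e)$ be an output probability given evidence $e$, and let $x=p(z\mid\pi)$ be a parameter. When $x$ is varied, the other parameters of the same conditional distribution are scaled in proportion to $1-x$. The probability of a complete instantiation of the network contains at most one factor from this distribution. Hence $\Pr(y,e)$ and $\Pr(e)$ are linear in $x$, that is, of degree at most one [2, 4].

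Their quotient is the sensitivity function. If $\Pr(e)$ is not constant, it can be written as

$$f(x)=\frac{r}{x-s}+t,$$

where $s$ is the zero of $\Pr(e)$. The *sensitivity value* of the parameter is $|f'(x_0)|$ [6]. For $r\neq0$, the *vertex* of $f$ is the point at which $|f'|=1$ on the branch that passes over $[0,1]$ [9].

Throughout, three numbers are fixed:

$$0<x_0<1,\qquad 0\le p_0\le 1,\qquad s\notin[0,1].$$

This is the setting of [8], whose formulas divide by $x_0$ and by $1-x_0$. A *candidate* is any function of the above form with $f(x_0)=p_0$, that is, with

$$r=(x_0-s)(p_0-t).$$

The constant function, with $t=p_0$, is included. A candidate is *feasible* if $0\le f(x)\le1$ for all $x\in[0,1]$. The problem solved in [8] is to determine all feasible candidates.

## 3 CHARACTERISING THE FUNCTIONS

This section first determines the feasible candidates, and then shows that each of them occurs in a network.

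### 3.1 DERIVING THE BOUNDS

The probability of the evidence, relative to its original value, is

$$\ell(x)=\frac{x-s}{x_0-s}.$$

This linear function has $\ell(x_0)=1$ and is positive on $[0,1]$, on whichever side $s$ lies. A candidate equals $t+(p_0-t)/\ell(x)$, which rearranges to

$$f(x)=p_0+\sigma\,\frac{x-x_0}{\ell(x)},\qquad\text{where}\quad \sigma=\frac{t-p_0}{x_0-s}=f'(x_0). \tag{1}$$

The candidate is therefore feasible if and only if

$$-p_0\,\ell(x)\;\le\;\sigma\,(x-x_0)\;\le\;(1-p_0)\,\ell(x) \tag{2}$$

on $[0,1]$. All three terms are linear in $x$, so (2) holds on $[0,1]$ if and only if it holds at $x=0$ and at $x=1$.

Put $q=x_0\,\ell(1)$ and $\delta=x_0(1-x_0)\,\sigma$. Linear interpolation gives $x_0\ell(1)+(1-x_0)\ell(0)=\ell(x_0)=1$, so $(1-x_0)\,\ell(0)=1-q$ and $0<q<1$. Multiplying (2) at $x=1$ by $x_0$, and (2) at $x=0$ by $-(1-x_0)$, now shows that feasibility is equivalent to

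$$\begin{aligned}-p_0\,q\;&\le\;\delta\;\le\;(1-p_0)\,q,\\ -(1-p_0)(1-q)\;&\le\;\delta\;\le\;p_0\,(1-q).\end{aligned} \tag{3}$$

These inequalities are the characterisation, and it remains only to write them in the notation of [8]. The second lower bound minus the first is $p_0-(1-q)$, and the second upper bound minus the first is $p_0-q$. The signs of these differences tell which bounds are binding, that is, strongest. Substituting

$$q=\frac{x_0(1-s)}{x_0-s},\qquad 1-q=\frac{-s(1-x_0)}{x_0-s},\qquad t=p_0+(x_0-s)\,\sigma$$

turns each bound on $\delta$ into a value $\sigma_V$ of $\sigma$ and a value $t_V$ of $t$, as listed in Table 1.

**Table 1:** The four inequalities of (3), labelled as in [8].

| $V$ | inequality | binding if | $\sigma_V$ | $t_V$ |
|---|---|---|---|---|
| $A$ | $\delta\ge-(1-p_0)(1-q)$ | $p_0\ge 1-q$ | $\dfrac{(1-p_0)\,s}{x_0(x_0-s)}$ | $p_0+\dfrac{(1-p_0)\,s}{x_0}$ |
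| $B$ | $\delta\ge-p_0\,q$ | $p_0\le 1-q$ | $\dfrac{-p_0(1-s)}{(1-x_0)(x_0-s)}$ | $p_0-\dfrac{p_0(1-s)}{1-x_0}$ |
| $C$ | $\delta\le p_0(1-q)$ | $p_0\le q$ | $\dfrac{-p_0\,s}{x_0(x_0-s)}$ | $p_0-\dfrac{p_0\,s}{x_0}$ |
| $D$ | $\delta\le(1-p_0)\,q$ | $p_0\ge q$ | $\dfrac{(1-p_0)(1-s)}{(1-x_0)(x_0-s)}$ | $p_0+\dfrac{(1-p_0)(1-s)}{1-x_0}$ |

Since $t$ increases with $\sigma$ for $s<0$ and decreases with $\sigma$ for $s>1$, the following has been proved.

**Theorem 3.1** (Renooij and Van der Gaag [8]) *Let $L\in\{A,B\}$ and $U\in\{C,D\}$ be binding rows of Table 1. For a candidate $f$, the following are equivalent:*

1. *$f$ is feasible;*
2. *$\sigma_L\le f'(x_0)\le\sigma_U$;*
3. *$t_L\le t\le t_U$ if $s<0$, and $t_U\le t\le t_L$ if $s>1$.*

The thresholds called $p_{AB}$ and $p_{CD}$ in [8] are $1-q$ and $q$. Statement 3 is thus Table 1 of that paper, and statement 2 is its Table 2. The range of $r$ follows from $r=(x_0-s)(p_0-t)$. Moreover, (1) is linear in $\sigma$ for each fixed $x$, so every feasible function lies between the two candidates with slopes $\sigma_L$ and $\sigma_U$. These are the evidence-dependent bounding functions.

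**Example 3.1** The running example of [8] has $x_0=0.1$, $p_0=0.6$ and $s=-2$. Here $q=1/7$, and (3) reduces to $-0.6/7\le 0.09\,\sigma\le0.4/7$. Hence $\sigma\in[-20/21,\,40/63]$, which gives $t\in[-7/5,\,29/15]$ and $r\in[-2.8,\,4.2]$. □

### 3.2 ATTAINING THE BOUNDS

In [8], hyperbolic sensitivity functions are identified with feasible candidates. The following construction justifies this identification. It is not needed for Theorem 3.1.

Let $f$ be feasible and put $c=1/(\ell(0)+\ell(1))$. Take a binary root $Z$ with two binary children $Y$ and $E$, and set

$$p(z)=x,\qquad p(e\mid z)=c\,\ell(1),\quad p(e\mid\bar z)=c\,\ell(0),\qquad p(y\mid z)=f(1),\quad p(y\mid\bar z)=f(0).$$

Then $\Pr(e)=c\,\ell(x)$ and $\Pr(y,e)=c\,\ell(x)f(x)$, because in each equation both sides are linear in $x$ and agree at 0 and 1. Hence $\Pr(y\mid e)=f(x)$.

The network also explains the form of (3). At $x=x_0$ it has

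$$\Pr(y\mid e)=p_0,\qquad \Pr(z\mid e)=q,\qquad \Pr(y,z\mid e)=q\,f(1)=p_0q+\delta.$$

So $\delta$ is the covariance of two events, and (3) amounts to Fréchet's classical bounds [5] on their joint probability:

$$\max\{0,\,p_0+q-1\}\le \Pr(y,z\mid e)\le\min\{p_0,q\}.$$

Formulas of covariance type for the derivative of an output probability go back at least to Laskey [6].

## 4 RECOVERING THE APPLICATIONS

This section derives the remaining bounds of [8] from (1) and (3).

### 4.1 BOUNDING THE SLOPE

By Theorem 3.1, the sensitivity value is at most $\max\{-\sigma_L,\sigma_U\}$. By Section 3.2, some network attains this value.

For a comparison with the evidence-invariant bound, write $h(u)=u(1-u)$. Let $u\le v$ be the numbers $p_0$ and $q$ in increasing order. By (3), $\delta\le u(1-v)$, and this product is at most $h(u)$ and at most $h(v)$. The same argument with $1-q$ in place of $q$ applies to $-\delta$. Since $h(1-q)=h(q)$,

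$$|f'(x_0)|\;\le\;\max\{-\sigma_L,\sigma_U\}\;\le\;\frac{\min\{h(p_0),\,h(q)\}}{h(x_0)}. \tag{4}$$

In particular, the evidence-dependent bound never exceeds the general bound $h(p_0)/h(x_0)$ of [3, 7].

Because $h$ is concave and $h(p_0)=h(1-p_0)$, the right-hand side of (4) is at most 1 whenever $x_0$ lies between $q$ and $p_0$, or between $q$ and $1-p_0$. For $s<0$ the function $\ell$ increases, so $q>x_0$. For $s>1$ it decreases, so $q<x_0$. This proves the two rules stated at the end of Section 4.1 of [8]: the sensitivity value is at most 1

- for $s<0$, if $x_0\ge p_0$ or $x_0+p_0\ge1$;
- for $s>1$, if $x_0\le p_0$ or $x_0+p_0\le1$.

**Example 4.1** In Example 3.1, the largest possible sensitivity value is $20/21\approx0.95$, against a general bound of $8/3$. By (4), no output probability at all has a sensitivity value above $h(q)/h(x_0)=200/147\approx1.36$ for this parameter and this evidence. □

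### 4.2 LOCATING THE VERTEX

Let $f$ be a non-constant candidate. Its branch over $[0,1]$ is defined on the half-line where $\ell>0$. Differentiating (1) gives $f'(x)=\sigma/\ell(x)^2$, so the first coordinate $x_v$ of the vertex is determined by

$$\ell(x_v)=\sqrt{|\sigma|}. \tag{5}$$

Consider an interval $[\alpha,\beta]$ on which $\ell\ge0$, such as any subinterval of $[0,1]$. This is no restriction, since the part of an interval beyond the asymptote cannot contain $x_v$. The function

$$g(x)=(x_0-s)\,\ell(x)^2=\frac{(x-s)^2}{x_0-s}$$

has derivative $2\ell(x)$, so it is strictly increasing where $\ell\ge0$. Hence $x_v\in[\alpha,\beta]$ if and only if $g(x_v)\in[g(\alpha),g(\beta)]$.

By (1) and (5), the two numbers $\pm(t-p_0)$ are $g(x_v)$ and $-g(x_v)$, in some order. The number $-g(x_v)$ cannot lie in $[g(\alpha),g(\beta)]$, because $g$ does not change sign and $g(x_v)\ne0$. So $x_v\in[\alpha,\beta]$ if and only if $t\in T_1\cup T_2$, where

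$$T_1=[\,p_0+g(\alpha),\;p_0+g(\beta)\,],\qquad T_2=[\,p_0-g(\beta),\;p_0-g(\alpha)\,].$$

By Theorem 3.1, a non-constant candidate is then feasible with $x_v\in[\alpha,\beta]$ if and only if

$$t\in\big[\min\{t_L,t_U\},\,\max\{t_L,t_U\}\big]\cap(T_1\cup T_2).$$

The four choices of $(L,U)$ give the four rows of Table 3 of [8].

**Example 4.2** In Example 3.1, take $[\alpha,\beta]=[0,1]$. By (5), the vertex lies over this interval if and only if $(20/21)^2\le|\sigma|\le(10/7)^2$. Among the feasible slopes, this leaves $-20/21\le\sigma\le-(20/21)^2$. The function is then decreasing, and $0\le x_v\le\sqrt{4.2}-2\approx0.05$. □

## 5 CONCLUSIONS

The original derivation in [8] describes a region of $(s,t,r)$-space by four surfaces, whose roles depend on the ranges of $s$ and $t$. It intersects each of these with a fifth surface, and then intersects the resulting lines in pairs to find where the fifth surface enters and leaves the region. Here, all of these steps are replaced by evaluating (2) at two points. Every step is an equivalence, so necessity and sufficiency are proved together. The two thresholds of the original analysis turn out to be a single probability $q$ and its complement.

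The argument from (2) to (3) uses only that $\ell$ is linear, is positive on $[0,1]$, and equals 1 at $x_0$. Taking $\ell\equiv1$, and hence $q=x_0$, therefore also gives the bounds of [7] for linear sensitivity functions. Finally, Section 3.2 shows that any tighter bound must use more information about the network than $x_0$, $p_0$ and $s$.
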